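\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Def}[Th]{Definition}
\theoremstyle{definition}
\newtheorem{Rm}[Th]{Remark}
\newtheorem{Ex}[Th]{Example}

\newcommand{\cov}{\operatorname{COV}}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Supp}{\operatorname{Supp}}

\title{Elementary Asymptotics for the Mean Geodesic of Planar Shapes by Poles and Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the two mean geodesics on Kendall's planar shape space, the first geodesic principal component and the Ziezold mean geodesic, short and self-contained proofs of Huckemann's strong laws and central limit theorems are given. Describing a geodesic by its two poles puts both underlying distances into closed form, from which their smoothness can be read off. Where smoothness fails, concavity and one variance bound take the place of empirical process theory. Two examples show that the central limit theorems need amendment as originally stated: a singular Hessian cannot be admitted in general, and for widely spread geodesics the expected Hessian must be replaced by the Hessian of the expectation.
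\end{abstract}

\noindent{\it AMS 2020 Subject Classification:} Primary 62R30; Secondary 62E20, 53C22

\section{Introduction}\label{intro:scn}

This paper is concerned with the large sample behavior of geodesics fitted to planar landmark data. There are two ways to fit. Given random shapes, one may look for the geodesic closest to them in mean square, the \emph{mean geodesic of shapes}. Given random geodesics, one may average these, which leads to the \emph{mean geodesic of geodesics}. The main result of \citet[Theorems 2.5 and 3.3]{H11} is that both estimators are strongly consistent and satisfy a central limit theorem (CLT). Here a simpler proof is given. Statements and numbers quoted from that paper refer to its arXiv version.

The original proof has three layers. The strong laws of \citet{Z77} and \citet{BP03} are extended to general distances. Smoothness of the squared distance from a shape to a geodesic is derived from the smooth branches of optimal rotations found by \citet{HH09} and an analysis of their singular set, while the distance between geodesics is treated by the Principal Orbit Theorem. Finally, the CLT of \citet{HProc} is invoked. Since then, more general strong laws have appeared (e.g.\ \citealp{S22,EJ24}), and so have CLTs that tolerate non-smooth distances (\citealp{EH19,HLW24,N26}). The shortest route to a CLT of the latter kind seems to be that of \citet{P26}, who for intrinsic means checks the hypotheses of \citet[Theorem 5.23]{vdV98}. As he points out, that theorem rests in turn on bracketing entropy. The other three papers also use empirical process theory.

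Two observations make these tools unnecessary here. The first is that a geodesic of planar shapes is the equator between two \emph{poles}, and that rotations and shifts of the parameter merely multiply the poles by two independent phases. Optimizing over a phase means taking a modulus. Thus both distances become explicit, and the smoothness theorem reduces to the remark that two numbers in $[0,1]$ with sum larger than $1$ are both non-zero. The second is that a minimum of smooth functions is concave up to a quadratic. It then suffices to control the sample Fr\'echet function at one point at a time, by Chebyshev's inequality. Done at a random scale, this yields the rate of convergence and the limit law together.

Both strong laws are proved exactly as originally stated. The CLTs as originally stated are not true in every case, and we prove them with two amendments. First, the Hessian has to be non-singular; for the mean geodesic of shapes we also give a version that needs no such assumption. Secondly, contrary to Theorem 3.1(ii) of \citet{H11}, the squared Ziezold distance is not smooth everywhere. The original formula for the mean geodesic of geodesics holds if the support avoids an explicit singular set. Without any condition on the support, it holds with the Hessian of the Fr\'echet function, when this exists and is non-singular, in place of the expected Hessian.

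Section \ref{GPC:scn} introduces poles and treats the mean geodesic of shapes. Section \ref{Zie:scn} treats the mean geodesic of geodesics. Section \ref{Ex:scn} shows that neither amendment can be omitted, and Section \ref{Disc:scn} is a brief discussion. The two probabilistic arguments that do not involve shapes are proved in the appendix.

\section{The First Geodesic Principal Component via Poles}\label{GPC:scn}

\paragraph{Planar shapes and their geodesics}
Fix a number $k\geq 3$ of landmarks. For row vectors $p,q\in\mathbb C^{k-1}$ write $pq^*$ for the Hermitian product and $\langle p,q\rangle=\operatorname{Re}(pq^*)$. A \emph{pre-shape} is a point $p$ of the unit sphere $S_2^k\subset\mathbb C^{k-1}$. Its \emph{shape} is $[p]=\{e^{it}p:t\in\mathbb R\}$, and the shapes form Kendall's space $\Sigma_2^k=\mathbb CP^{k-2}$. Geodesics are the curves $s\mapsto[u\cos s+v\sin s]$ with $(u,v)$ in the compact $(4k-8)$-dimensional manifold of \emph{pre-geodesics}
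$$V=\{(u,v)\in S_2^k\times S_2^k: uv^*=0\}\,.$$
The \emph{space of geodesics} $\Gamma=\Gamma(\Sigma_2^k)$ is the quotient of $V$ by the rotations $e^{it}$ and the reparametrizations $s\mapsto\pm s+c$. The distance from a shape to a geodesic $\gamma$ represented by $(u,v)$ is
$$\rho([p],\gamma)=\min_{s,t}\,\arccos\big\langle p,e^{it}(u\cos s+v\sin s)\big\rangle\,.$$
The \emph{Ziezold distance} $\delta(\gamma,\gamma')$ is the least Euclidean distance in $\mathbb C^{k-1}\times\mathbb C^{k-1}$ between a representative of $\gamma$ and one of $\gamma'$.

\paragraph{The poles of a geodesic}
Call $a=(u-iv)/\sqrt2$ and $b=(u+iv)/\sqrt2$ the \emph{poles} of $(u,v)$. The name reflects the classical picture of a geodesic as an equator of a complex projective line (for this geometry cf.\ \citealp{BBZ02}). The map $(u,v)\mapsto(a,b)$ is given by a unitary $2\times2$ matrix, so it preserves Euclidean distance and maps $V$ onto itself. Moreover,
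\begin{equation}\label{poles:eq}
e^{it}(u\cos s+v\sin s)=\frac{e^{i(t+s)}a+e^{i(t-s)}b}{\sqrt2}\,.
\end{equation}
Hence $\Gamma=V/K$, where the compact group $K$ acts on poles by
$$(a,b)\mapsto(\lambda a,\mu b)\quad\mbox{and}\quad(a,b)\mapsto(\lambda b,\mu a),\qquad|\lambda|=|\mu|=1\,.$$
This action is isometric, so $\delta$ is a metric inducing the quotient topology. It is free, so $\Gamma$ is a compact manifold of dimension $4k-10$, and locally the poles can be chosen as smooth functions of the geodesic \citep[Theorems 21.10 and 4.26]{Lee13}.

\begin{Lem}\label{formula:lem}
If $\gamma$ has poles $(a,b)$ and $\gamma'$ has poles $(c,d)$, then for all $p\in S_2^k$
\begin{align}
\cos\rho([p],\gamma)&=\frac{|pa^*|+|pb^*|}{\sqrt2}\,,\label{rho:eq}\\
\delta(\gamma,\gamma')^2&=4-2\max\big\{|ac^*|+|bd^*|,\;|ad^*|+|bc^*|\big\}\,.\label{delta:eq}
\end{align}
\end{Lem}

\begin{proof}
We have $\max_{|\lambda|=1}\langle p,\lambda a\rangle=|pa^*|$. Since the two phases in (\ref{poles:eq}) vary independently, (\ref{rho:eq}) follows. For (\ref{delta:eq}) minimize
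$\|a-\lambda c\|^2+\|b-\mu d\|^2=4-2\langle a,\lambda c\rangle-2\langle b,\mu d\rangle$
over $\lambda,\mu$, and then do the same with $c$ and $d$ exchanged.
\end{proof}

\begin{Cor}\label{smooth:cor}
The function $(p,\gamma)\mapsto\rho([p],\gamma)^2$ is continuous on $S_2^k\times\Gamma$ and smooth on the open set where $\rho<\pi/4$.
\end{Cor}

\begin{proof}
Continuity is clear from (\ref{rho:eq}). If $\rho<\pi/4$ then $|pa^*|+|pb^*|>1$. Neither summand exceeds $1$, so neither vanishes, and $\cos\rho$ is smooth. Finally, $\arccos^2$ extends smoothly to a neighborhood of $[0,1]$, because it inverts the entire function $t\mapsto\cos\sqrt t=1-t/2+\cdots$, whose derivative has no zero in $[0,\pi^2)$.
\end{proof}

\paragraph{The mean geodesic of shapes}
Throughout, $\phi$ is a chart of $\Gamma$ with $\phi(\gamma^*)=0$ at the population mean $\gamma^*$ in question. Gradients and Hessians are taken in the coordinate $x=\phi(\gamma)\in\mathbb R^{4k-10}$. Outside its domain we set $\phi=0$; by consistency this convention does not affect any limit.

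\begin{Def}
Let $X,X_1,X_2,\ldots$ be i.i.d.\ random pre-shapes. The sets $E^{(\rho)}$ and $E^{(\rho)}_n$ of population and sample \emph{first geodesic principal components} (GPCs) consist of the minimizers over $\gamma\in\Gamma$ of the \emph{Fr\'echet functions}
$$\E\big(\rho([X],\gamma)^2\big)\quad\mbox{and}\quad\frac1n\sum_{j=1}^n\rho([X_j],\gamma)^2\,,\quad\mbox{respectively.}$$
\end{Def}

\begin{Th}[Limit theorem for the mean geodesic of shapes]\label{GPC:th}\hfill
\begin{enumerate}
\item[(i)] Almost surely, for every $\epsilon>0$ there is an $n$ with
$$\bigcup_{j\geq n}E_j^{(\rho)}\subset\big\{\gamma\in\Gamma:\delta(\gamma,E^{(\rho)})\leq\epsilon\big\}\,.$$
\item[(ii)] Suppose that $E^{(\rho)}=\{\gamma^*\}$ and that $\rho([p],\gamma^*)<\pi/4$ for all $p\in\Supp(X)$. Let $\gamma_n\in E_n^{(\rho)}$ be a measurable selection and put
$$A=\E\big(\Hess\rho([X],\gamma^*)^2\big),\qquad\Sigma=\cov\big(\grad\rho([X],\gamma^*)^2\big)\,.$$
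Then $A_n\sqrt n\,\phi(\gamma_n)\to{\cal N}(0,\Sigma)$ in distribution for some random matrices with $A_n\to A$ a.s. If $A$ is non-singular, or more generally if $\sqrt n\,\phi(\gamma_n)$ is bounded in probability, then
\begin{equation}\label{CLT:eq}
A\sqrt n\,\phi(\gamma_n)\to{\cal N}(0,\Sigma)\quad\mbox{in distribution.}
\end{equation}
\end{enumerate}
\end{Th}

\begin{proof}
Since $\rho^2$ is continuous on the compact space $S_2^k\times\Gamma$, (i) is Lemma \ref{SLLN:lem}.

For (ii) we use the classical expansion of the gradient, as in \citet{BP05} and \citet{HProc}. By Corollary \ref{smooth:cor} and compactness of the support, there is a closed ball $B$ about $0$ such that $f(p,x)=\rho([p],\phi^{-1}(x))^2$ is smooth near $\Supp(X)\times B$. Let $F(x)=\E f(X,x)$ and $F_n(x)=\frac1n\sum_jf(X_j,x)$. We may differentiate under the expectation, so $\E\grad f(X,0)=\grad F(0)=0$ and $\Hess F(0)=A$.

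By (i), $\gamma_n\to\gamma^*$ a.s. Hence $x_n=\phi(\gamma_n)$ is eventually an interior minimizer of $F_n$ on $B$, and then
$$0=\grad F_n(x_n)=\grad F_n(0)+A_nx_n,\qquad A_n:=\int_0^1\Hess F_n(tx_n)\,dt\,.$$
(Put $A_n=A$ if $x_n\notin B$.) Lemma \ref{SLLN:lem}, applied to the entries of $\Hess f$ on $\Supp(X)\times B$, gives $\Hess F_n\to\Hess F$ uniformly a.s. Thus $A_n\to A$ a.s. By the classical CLT, $-\sqrt n\grad F_n(0)\to{\cal N}(0,\Sigma)$, and $A_n\sqrt n\,x_n$ has the same limit. If $A$ is non-singular, this shows that $\sqrt n\,x_n$ is bounded in probability. Whenever it is so bounded, $(A-A_n)\sqrt n\,x_n\to0$ in probability, which gives (\ref{CLT:eq}).
\end{proof}

\section{The Ziezold Mean of a Random Geodesic}\label{Zie:scn}

Formula (\ref{delta:eq}) also tells where $\delta^2$ is smooth. Call a pair $(\gamma,\gamma')$ \emph{regular} if one of the two sums in (\ref{delta:eq}) is strictly larger than the other and both of its terms are non-zero.

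\begin{Lem}\label{delta:lem}\hfill
\begin{enumerate}
\item[(i)] The regular pairs form an open set on which $\delta^2$ is smooth. Every pair with $\delta^2<4-2\sqrt2$ is regular.
\item[(ii)] There are an open ball $B$ about $0$ and constants $L,C>0$ such that, for every $\xi\in\Gamma$, the function $f(\xi,x)=\delta(\xi,\phi^{-1}(x))^2$ is $L$-Lipschitz in $x\in B$ and $f(\xi,x)-C\|x\|^2$ is concave in $x\in B$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) The first assertion is immediate from (\ref{delta:eq}). Let $S\geq S'$ be the two sums. By Bessel's inequality the four squared moduli add up to at most $2$, so $S^2+S'^2\leq4$. Thus $S>\sqrt2$ forces $S'<\sqrt2$, and as each term of $S$ is at most $1$, neither vanishes.

(ii) Let $\sigma(x)\in V$ be a representative of $\phi^{-1}(x)$, smooth near the closure of a ball $B$. Then $f(\xi,x)$ is the minimum of $\|P-\sigma(x)\|^2$ over the representatives $P$ of $\xi$. The first and second derivatives of these functions of $x$ are bounded uniformly on $V\times B$. So they have both properties with common constants, and both properties pass to the minimum.
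\end{proof}

\begin{Def}
Let $\Xi,\Xi_1,\Xi_2,\ldots$ be i.i.d.\ random geodesics. The sets $E^{(\delta)}$ and $E^{(\delta)}_n$ of population and sample \emph{Ziezold mean geodesics} consist of the minimizers over $\gamma\in\Gamma$ of $\E\big(\delta(\Xi,\gamma)^2\big)$ and $\frac1n\sum_{j=1}^n\delta(\Xi_j,\gamma)^2$, respectively.
\end{Def}

\begin{Th}[Limit theorem for the mean geodesic of geodesics]\label{Zie:th}\hfill
\begin{enumerate}
\item[(i)] Almost surely, for every $\epsilon>0$ there is an $n$ with
$$\bigcup_{j\geq n}E_j^{(\delta)}\subset\big\{\gamma\in\Gamma:\delta(\gamma,E^{(\delta)})\leq\epsilon\big\}\,.$$
\item[(ii)] Suppose that $E^{(\delta)}=\{\gamma^*\}$ and that $F(x)=\E\big(\delta(\Xi,\phi^{-1}(x))^2\big)$ satisfies
\begin{equation}\label{exp:eq}
F(x)=F(0)+\tfrac12x^THx+o(\|x\|^2)
\end{equation}
with a non-singular symmetric matrix $H$. Then $\grad\delta(\Xi,\gamma^*)^2$ exists a.s. With $\Sigma$ denoting its covariance, every measurable selection $\gamma_n\in E_n^{(\delta)}$ satisfies
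$$H\sqrt n\,\phi(\gamma_n)\to{\cal N}(0,\Sigma)\quad\mbox{in distribution.}$$
\item[(iii)] Suppose that $E^{(\delta)}=\{\gamma^*\}$ and that $(\xi,\gamma^*)$ is regular for all $\xi\in\Supp(\Xi)$. Then (\ref{exp:eq}) holds with $H=A:=\E\big(\Hess\delta(\Xi,\gamma^*)^2\big)$, possibly singular, and all conclusions of Theorem \ref{GPC:th}(ii) hold for $\delta$ and $\Xi$.
\end{enumerate}
\end{Th}

\begin{proof}
Assertion (i) is Lemma \ref{SLLN:lem}. In (ii), $H$ is positive definite because $0$ minimizes $F$. By (i) and Lemma \ref{delta:lem}(ii), Theorem \ref{concave:th} applies to $x_n=\phi(\gamma_n)$. For (iii), the proof of Theorem \ref{GPC:th}(ii) applies word for word, with Lemma \ref{delta:lem}(i) in place of Corollary \ref{smooth:cor}. In particular $F$ is smooth near $0$ with $\Hess F(0)=A$.
\end{proof}

\begin{Rm}
The argument for (ii) also works for the first GPC, without the bound $\pi/4$ on the support. Let $\psi$ be smooth and non-increasing on $\mathbb R$ and equal to $\arccos^2$ on $[0,1]$. Then
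$$\rho([p],\gamma)^2=\min_{|\lambda|=|\mu|=1}\psi\big(\langle p,\lambda a+\mu b\rangle/\sqrt2\big)\,,$$
again a minimum over a compact smooth family. Hence Lemma \ref{delta:lem}(ii) and Theorem \ref{Zie:th}(ii) remain true with $\rho$ and $[X]$ in place of $\delta$ and $\Xi$.
\end{Rm}

\section{Two Examples with Triangular Shapes}\label{Ex:scn}

This section is not needed for the proofs above. It shows that (\ref{CLT:eq}) can fail under the original hypotheses in either scenario. For intrinsic means, both underlying phenomena are known: for rank deficient Hessians see \citet{TEH21}, and for the contribution of the cut locus to the Hessian see \citet{HH15} and \citet{HLW24}.

Let $k=3$. The Hopf map identifies shapes with unit vectors $y\in\mathbb R^3$ such that $|pq^*|=\cos(\theta/2)$, where $\theta$ is the angle between the images of $[p]$ and $[q]$. The poles of a geodesic become an antipodal pair $\pm w$, and Lemma \ref{formula:lem} reads
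$$\rho(y,\pm w)=\tfrac12\arcsin|\langle y,w\rangle|,\qquad\delta(\pm y,\pm w)^2=\ell\big(|\langle y,w\rangle|\big)\,,$$
with $\ell(T)=4-2\sqrt{2+2T}$. In particular, $\delta^2$ has a kink at $\langle y,w\rangle=0$. Let $e_1,e_2,e_3$ be the standard basis. In both examples $\gamma^*=\pm e_3$, and the chart is $x=(w_1,w_2)$ for $w_3>0$.

\begin{Ex}[A first GPC with singular $A$]\label{singular:ex}
The function $h(s)=\arcsin^2\sqrt s=s+s^2/3+\cdots$ has non-negative Taylor coefficients. So it is convex on $[0,1]$, and $h'(1/2)=\pi/2$. For $j=1,2$ put
$$U_j(w)=\tfrac12h\big(\tfrac12(w_3+w_j)^2\big)+\tfrac12h\big(\tfrac12(w_3-w_j)^2\big)-h\big(\tfrac12\big)\,.$$
For small $\epsilon>0$ let $[X]$ have six atoms, with masses proportional to $\pi/4-\epsilon$ at $e_1$, to $1$ at $e_2$, to $1/2$ at each of $(e_3\pm e_2)/\sqrt2$, and to $\epsilon/2$ at each of $(e_3\pm e_1)/\sqrt2$. All atoms have distance less than $\pi/4$ from $\gamma^*$. The Fr\'echet function minus its value at $\gamma^*$ is a positive multiple of $\Phi+\epsilon\Psi$, where
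$$\Phi=\tfrac\pi4h(w_1^2)+h(w_2^2)+U_2,\qquad\Psi=U_1-h(w_1^2)\,.$$
The tangent to $h$ at $1/2$ gives $U_2\geq-\frac\pi4w_1^2$, whence $\Phi\geq\frac\pi{12}w_1^4+w_2^2$. On the arc $w=(\sin t,0,\cos t)$, $|t|<\pi/4$, we have
\begin{align*}
\Psi&=\tfrac12\big(\tfrac\pi4+t\big)^2+\tfrac12\big(\tfrac\pi4-t\big)^2-\tfrac{\pi^2}{16}-t^2=0\,,\\
\Phi&=\tfrac\pi4t^2+h\big(\tfrac12\cos^2t\big)-h\big(\tfrac12\big)=O(t^4)\,.
\end{align*}
Near $\gamma^*$ the function $\Psi$ is smooth and even in $w_2$, so $\Psi=O(w_2^2)$ there. By compactness, $|\Psi|$ is at most a constant times $\Phi$ on all of $\Gamma$. Thus for small $\epsilon$ the unique first GPC is $\gamma^*$.

The last display gives $A_{11}=0$. As $A$ is positive semi-definite, its first row vanishes, and so does the first coordinate of $A\sqrt n\,\phi(\gamma_n)$. But $\Sigma_{11}>0$, since for the atoms $(e_3\pm e_1)/\sqrt2$ we have $\rho^2=\frac14(\frac\pi4\pm t)^2$ along the arc. Hence (\ref{CLT:eq}) fails.
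\end{Ex}

\begin{Ex}[A Ziezold mean with non-singular $A\neq H$]\label{cut:ex}
Let $\Xi=\pm y$, where $y$ has density $1-\epsilon+3\epsilon y_3^2$ with respect to the uniform distribution, $0<\epsilon<1$. Under the uniform distribution, $T=|\langle y,w\rangle|$ is uniform on $[0,1]$, and the conditional expectation of $3y_3^2$ given $T$ is
$$3T^2w_3^2+\tfrac32(1-T^2)(1-w_3^2)=3T^2-\tfrac32(3T^2-1)(w_1^2+w_2^2)\,.$$
So the Fr\'echet function is a constant plus $\epsilon\kappa(w_1^2+w_2^2)$, where $\kappa=-\frac92\cov(\ell(T),T^2)$ is positive because $\ell$ is strictly decreasing. Hence $\gamma^*$ is the unique mean and $H=2\epsilon\kappa I$.

For $y_3>0$ and $y'=(y_1,y_2)^T$, the gradient and Hessian of $\delta(\pm y,\cdot)^2$ at $\gamma^*$ are $\ell'(y_3)y'$ and $\ell''(y_3)y'y'^T-y_3\ell'(y_3)I$. Both are bounded. By rotational symmetry, $\Sigma$ is a positive multiple of $I$ and $A=\alpha_\epsilon I$. As $\epsilon\to0$,
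$$\alpha_\epsilon\to\int_0^1\Big(\frac{1-t^2}2\,\ell''(t)-t\,\ell'(t)\Big)dt=-\frac{\ell'(0)}2=\frac1{\sqrt2}\,.$$
By Theorem \ref{Zie:th}(ii), the limit law of $A\sqrt n\,\phi(\gamma_n)$ has covariance $\big(\alpha_\epsilon/(2\epsilon\kappa)\big)^2\,\Sigma$. For small $\epsilon$ this differs from $\Sigma$, by an arbitrarily large factor.
\end{Ex}

\section{Discussion}\label{Disc:scn}

All the geometry needed for the asymptotics of mean geodesics is contained in the identity (\ref{poles:eq}). Beyond it, we have used the quotient manifold theorem, the classical strong law and CLT, and two textbook facts on convex functions. The last two enter only in Theorem \ref{concave:th}, which is not needed for Theorem \ref{GPC:th} or for Theorem \ref{Zie:th}(i) and (iii). Since $\Gamma$ is compact, the strong laws for non-compact spaces in the appendix of \citet{H11} are not required, and they have not been reproved.

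For practice, Lemma \ref{delta:lem}(i) gives an explicit range for the original CLT for Ziezold mean geodesics. With $A$ non-singular, it is valid whenever the support lies in the open $\delta$-ball of radius $\sqrt{4-2\sqrt2}\approx1.08$ about the unique mean. The support in Example \ref{cut:ex} is the closed ball of the same radius, so the radius cannot be enlarged.

\appendix

\section{Strong Consistency}\label{SLLN:app}

The following argument is standard, cf.\ \citet[Theorem 5.7 and Example 19.8]{vdV98}. In both appendices $X,X_1,X_2,\ldots$ are i.i.d.\ in a compact metric space $Q$, and
$$F(x)=\E f(X,x),\qquad F_n(x)=\frac1n\sum_{j=1}^nf(X_j,x)\,.$$

\begin{Lem}\label{SLLN:lem}
Let $(M,d)$ be a compact metric space, $f:Q\times M\to\mathbb R$ continuous and $E$ the set of minimizers of $F$. Then, almost surely, $\sup_M|F_n-F|\to0$, and for every $\epsilon>0$ all minimizers of $F_n$ eventually lie within $\epsilon$ of $E$.
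\end{Lem}

\begin{proof}
Let $\eta>0$. By uniform continuity there is a finite set $N\subset M$ such that every $x\in M$ has an $x'\in N$ with $\sup_q|f(q,x)-f(q,x')|\leq\eta$. The strong law at the points of $N$ gives $\limsup_n\sup_M|F_n-F|\leq2\eta$ a.s. Letting $\eta\to0$ along a sequence proves the first assertion.

On the compact set $\{x:d(x,E)\geq\epsilon\}$ the continuous function $F$ is at least $\min F+c$ for some $c>0$. Every minimizer $x$ of $F_n$ satisfies $F(x)\leq\min F+2\sup_M|F_n-F|$, so eventually none lies in this set.
\end{proof}

\section{A Central Limit Theorem from Concavity}\label{concave:app}

Once differentiability is established, the following statement is a special case of \citet[Theorem 5.23]{vdV98}. The point here is the proof, whose ingredients have these sources. Almost sure differentiability goes back to \citet{LB14}; the argument by concavity is that of \citet{LH25} and \citet[Lemma III.2]{N26}. Passing from pointwise to uniform convergence by convexity is familiar for minimizers of convex processes \citep{AG82,Po91,HP93}. There, convexity also confines the minimizer, which concavity does not. We make up for this by rescaling with a random dyadic number that exceeds the norm of the minimizer. Dyadic scales, and the comparison in the last step, are as in \citet[Theorems 5.52 and 5.23]{vdV98}.

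We use two facts on finite convex functions on an open ball in $\mathbb R^m$ \citep[Theorems 25.2 and 10.8]{R70}.
\begin{enumerate}
\item[(C1)] If all partial derivatives exist at a point, the function is differentiable there.
\item[(C2)] A sequence that has finite limits on a dense set converges uniformly on compact subsets.
\end{enumerate}

\begin{Th}\label{concave:th}
Let $B\subset\mathbb R^m$ be an open ball about $0$, let $L,C>0$ and let $f:Q\times B\to\mathbb R$ be continuous. Suppose that for every $q$ the function $f(q,\cdot)$ is $L$-Lipschitz and $f(q,\cdot)-C\|\cdot\|^2$ is concave, and that $F$ satisfies (\ref{exp:eq}) with $H$ positive definite. Let $x_n$ be random vectors which almost surely tend to $0$ and eventually minimize $F_n$ over $B$. Then $g(X)=\grad f(X,0)$ exists a.s., and
$$H\sqrt n\,x_n\to{\cal N}\big(0,\cov(g(X))\big)\quad\mbox{in distribution.}$$
\end{Th}

\begin{proof}
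\emph{The gradient.} By concavity, the one-sided derivative $D(q,z)$ of $f(q,\cdot)$ at $0$ in direction $z$ exists, and $D(q,z)+D(q,-z)\leq0$. Dominated convergence and (\ref{exp:eq}) give $\E D(X,z)=0$ for all $z$. So a.s.\ equality holds in each of the $m$ coordinate directions. By (C1), $g(X)$ exists a.s., with $\|g(X)\|\leq L$ and $\E g(X)=0$. Put
$$r(q,x)=f(q,x)-f(q,0)-g(q)^Tx,\qquad y_n=-H^{-1}\frac1n\sum_{j=1}^ng(X_j)\,,$$
as well as $R_n(x)=\frac1n\sum_jr(X_j,x)$ and $R(x)=\E r(X,x)=F(x)-F(0)$. Then
\begin{equation}\label{split:eq}
F_n(x)-F_n(0)=-y_n^THx+R_n(x)\,.
\end{equation}
As $|r(X,x)|\leq2L\|x\|$ and $r(X,x)=o(\|x\|)$ a.s., dominated convergence gives
$$\beta(\eta):=\sup_{0<\|x\|\leq\eta}\frac{\E\big(r(X,x)^2\big)}{\|x\|^2}\to0\qquad(\eta\to0)\,.$$

\emph{The random scale.} Let $\tau_n$ be the smallest of the numbers $t_{nj}=2^j/\sqrt n$, $j=0,1,\ldots$, that is at least $\|x_n\|+\|y_n\|$. Then
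\begin{equation}\label{tau:eq}
\tau_n\leq n^{-1/2}+4\|y_n\|+2\|x_n-y_n\|\to0\quad\mbox{a.s.}
\end{equation}
For $\|z\|<2$ put $W_n(z)=R_n(\tau_nz)/\tau_n^2$, with $W_n=0$ on the event, of probability tending to zero, that $2\tau_n$ exceeds the radius of $B$. Fix such a $z$ and a small $\eta>0$. Bounding the square at $\tau_n$ by the sum of the squares at all possible values of $\tau_n$, we obtain
\begin{align*}
\E\left(1_{\{\tau_n\leq\eta\}}\frac{\big(R_n(\tau_nz)-R(\tau_nz)\big)^2}{\tau_n^4}\right)
&\leq\sum_{j:\,t_{nj}\leq\eta}\frac{\E\big(r(X,t_{nj}z)^2\big)}{n\,t_{nj}^4}\\
&\leq4\beta(2\eta)\sum_{j\geq0}4^{-j}\,.
\end{align*}
Apply Chebyshev's inequality, and let first $n\to\infty$ and then $\eta\to0$. Together with (\ref{exp:eq}) and (\ref{tau:eq}) this shows that $W_n(z)\to\frac12z^THz$ in probability. Every subsequence therefore has a further subsequence along which this convergence holds a.s.\ at all rational $z$. Since $C\|z\|^2-W_n(z)$ is convex, (C2) yields
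$$\Delta_n:=\sup_{\|z\|\leq1}\big|W_n(z)-\tfrac12z^THz\big|\to0\quad\mbox{in probability.}$$

\emph{The comparison.} Both $x_n$ and $y_n$ have norm at most $\tau_n$. So by (\ref{split:eq}), with probability tending to one,
$$0\geq F_n(x_n)-F_n(y_n)\geq\tfrac12(x_n-y_n)^TH(x_n-y_n)-2\Delta_n\tau_n^2\,.$$
Hence $\|x_n-y_n\|=o_P(1)\,\tau_n$. Inserting (\ref{tau:eq}) and absorbing its last summand on the left gives
$$\sqrt n\,\|x_n-y_n\|\leq o_P(1)\big(1+4\sqrt n\,\|y_n\|\big)\,.$$
By the classical CLT, $H\sqrt n\,y_n\to{\cal N}\big(0,\cov(g(X))\big)$. Thus the right-hand side tends to zero in probability, and $H\sqrt n\,x_n$ has the same limit law.
\end{proof}

\end{document}
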